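\documentclass{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Vector Gaussian Rate-Distortion with Side Information:\\
A Constant Gap for Three Decoders and\\ a Kakeya Obstruction for Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of describing a memoryless Gaussian vector of dimension
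$k$ to several decoders whose side information is jointly Gaussian with the
source and leaves a nonsingular conditional covariance. For three decoders and
any monotone linear constraints on the error covariances, we determine the
optimal rate to within $4.9k$ bits. The same gap holds for any number of
decoders if their constraints are given by at most three covariance matrices,
each dominated by the conditional covariances of the decoders that use it. For
four decoders and $k=3$, we prove that no formula built from arithmetic,
logarithms, exponentials and finite-dimensional optimization stays within a
constant gap. The obstruction is a family of instances whose high-resolution
slope we express exactly through a Katz--Tao sum-difference exponent. The
arithmetic Kakeya conjecture is equivalent to a converse for this family as the
number of decoders grows.
\end{abstract}

\section{Introduction}

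We study the Heegard--Berger problem, in which an encoder sends one message to
$m$ decoders, and each decoder combines the message with side information of
its own to estimate the source. The decoders may be separate receivers that
have overheard different things. They may also stand for the possible states of
one receiver whose side information the encoder does not know. Throughout, the
source and the side information are jointly Gaussian vectors.

Heegard and Berger~\cite{berger} found the optimal rate for degraded side
information, and Watanabe~\cite{watanabe} found it for a product of two
oppositely degraded problems. Unal and Wagner~\cite{uw} took up the vector
Gaussian problem without degradedness and solved three classes of two-decoder
instances. With more than two nondegraded decoders, the solved instances are
highly structured, such as three-user index coding~\cite{uw_index} and a
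Gaussian version of the odd cycle~\cite{uw_lp}. General upper and lower bounds
are available~\cite{timo,uw_lp}, but to our knowledge they were not known to be
within a bounded distance of each other for three decoders.

We ask for which $m$ the optimal rate of \emph{every} vector Gaussian instance
can be described by one formula, up to a bounded number of bits per dimension.
The answer is that this can be done if and only if $m\le 3$.

For three decoders we give a log-determinant expression $\Delta$ such that
\[
\Delta-1.5k\ \le\ R\ \le\ \Delta+3.4k .
\]
No degradedness or commutativity is assumed, and the distortions need not be
small. The result covers the componentwise, covariance and trace constraints of
\cite{uw}. It extends, with the same gap, to any number of decoders that share
three covariance constraints dominated by their conditional covariances. The
scheme uses lattice quantization and linear hashing. On some instances, the
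general random binning bound of~\cite{uw_lp}, evaluated with jointly Gaussian
auxiliary variables, is too large by a factor approaching $3/2$.

For four decoders the rate depends on the arithmetic of the parameters. We
exhibit instances with $k=3$ and a real parameter $\alpha$ for which the rate at
distortion $\delta^2$ is asymptotic to $(1+1/\sigma)\log(1/\delta)$. Here
$\sigma$ is a sum-difference exponent of Katz and Tao~\cite{katz_tao}. The
coefficient equals $3/2$ for every irrational $\alpha$ and is larger for every
admissible rational $\alpha$. This rules out any formula of the usual kind, in a
sense made precise in Definition~\ref{def:tame}. With more decoders, the same
family turns the arithmetic Kakeya conjecture into a question about source
coding.

The closest earlier result is the solution by Yao and Jafar~\cite{yao_jafar} of
three-user linear computation broadcast, a noiseless problem over a finite
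field whose two-user case is due to Sun and Jafar~\cite{sun_jafar}. The shape
of $\Delta$, the linear program that allocates the rates, and the use of
submodularity in the converse come from~\cite{yao_jafar}. That work rests on
intersecting and decomposing subspaces. Noisy side information and lossy
demands do not define subspaces, and we use parallel sums of
matrices~\cite{anderson} in their place. The auxiliary observations in our
converse are in the spirit of the generalized side information
of~\cite{uw_lp}, and the linear layer of our scheme follows K\"orner and
Marton~\cite{korner} (see also~\cite{krithivasan}). A discontinuity at rational
parameters was found for interference channels by Etkin and
Ordentlich~\cite{etkin}, and we borrow the use of self-similar distributions
from later work on that problem~\cite{wu,stotz}. A four-subspace invariant also
plays a role in recent work on distributed computation over finite
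fields~\cite{sun_cross}.

Section~\ref{sec:def} formulates the problem and Section~\ref{sec:lower} proves
the lower bound behind the three-decoder result. Section~\ref{sec:results}
states the optimality results. Section~\ref{sec:ach} gives the two coding
schemes, and Section~\ref{sec:converse} gives the converse arguments for four
or more decoders. Section~\ref{sec:conclusion} notes what remains open.

\section{Problem Definition}
\label{sec:def}

Let $X\in\RR^k$ and $Y_1,\dots,Y_m$ be zero-mean jointly Gaussian vectors,
drawn i.i.d.\ over time. We assume that the conditional covariances
$K_{X|Y_i}$ are positive definite and write $J_i=K_{X|Y_i}^{-1}$. Logarithms
are to base $2$, and $|A|$ is the determinant of a matrix $A$.

\begin{definition}
A \emph{distortion measure} is a linear map $\Gamma$ between spaces of
symmetric matrices such that $A\preceq B$ implies $\Gamma(A)\preceq\Gamma(B)$.
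Taking $\Gamma(A)$ to be $A$, the diagonal part of $A$, or $\Tr A$ gives a
\emph{covariance}, \emph{componentwise MSE}, or \emph{trace} constraint.
\end{definition}

\begin{definition}
A \emph{code} of block length $n$ consists of a message $\M=f(X^n)$ with values
in a finite set $\mc M$ and estimates $\wh X_i^n=g_i(\M,Y_i^n)$. Its rate is
$\frac1n\log|\mc M|$ and its error matrices are
\[
E_i=\frac1n\sum_{j=1}^n
\mathbb E\big[(X_j-\wh X_{ij})(X_j-\wh X_{ij})^T\big].
\]
Given distortion measures $\Gamma_i$ and positive definite
$\mb D=(D_1,\dots,D_m)$, the \emph{rate-distortion function} $R(\mb D)$ is the
infimum of the rates of codes with $\Gamma_i(E_i)\preceq D_i$ for all $i$.
\end{definition}

The function $R$ is finite, monotone and, by time sharing, midpoint convex. It
is therefore continuous, and allowing a vanishing slack in the constraints, as
in~\cite{uw}, does not change it.

Write $R_{\rm cov}$ for the function under covariance constraints. Replacing
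each estimate by the conditional mean can only decrease $E_i$, and it gives
$E_i\preceq K_{X|Y_i}$. Also $E_i\succ0$, because $\mc M$ is finite. Hence
\begin{equation}
\label{eq:reduce}
R(\mb D)=\inf\big\{R_{\rm cov}(\Sigma_1,\dots,\Sigma_m):\
0\prec\Sigma_i\preceq K_{X|Y_i},\ \Gamma_i(\Sigma_i)\preceq D_i\big\}.
\end{equation}

\begin{definition}
In a \emph{three-class instance}, the decoders are partitioned into nonempty
classes $\mc C_1,\mc C_2,\mc C_3$. Each decoder $i\in\mc C_a$ has the
covariance constraint $E_i\preceq\Sigma_a$, where
$0\prec\Sigma_a\preceq K_{X|Y_i}$. We put $L_a=\Sigma_a^{-1}$, so that
$J_i\preceq L_a$ for $i\in\mc C_a$.
\end{definition}

The $\Sigma_a$ need not be distinct. Instances with fewer classes are included
by duplicating a decoder.

\begin{notation}
The \emph{parallel sum} of $A,B\succ0$ is
$A:B=(A^{-1}+B^{-1})^{-1}=A-A(A+B)^{-1}A$. It binds more tightly than $+$. The
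triple $(a,b,c)$ always denotes a permutation of $(1,2,3)$.
\end{notation}

\begin{notation}
An \emph{observation of precision} $P\succeq0$ is a vector $Z$, jointly
Gaussian with $X$, such that $K_{X|Z}^{-1}=K_X^{-1}+P$. An example is
$Z=P^{1/2}X+N$ with independent standard Gaussian noise $N$. Precisions of
observations that are conditionally independent given $X$ add. The precision of
$Y_i$ is $O_i=J_i-K_X^{-1}$.
\end{notation}

\section{Lower Bounds}
\label{sec:lower}

Fix a three-class instance and define
\[
L_{ab}=L_a:L_b,\qquad L_0=L_1:L_2:L_3,\qquad
\wh L_a=L_{ab}+L_{ac}-L_0,\qquad \wt L_a=L_a:(L_b+L_c).
\]
It helps to think of $L_a$ as the space of linear functionals that class $a$
must learn. Sums then act like spans and parallel sums like intersections. For
$P\succeq0$ let
\[
\rho_a(P)=\max_{i\in\mc C_a}\frac12\log\frac{|L_a|}{|J_i+P|}.
\]
This is roughly the rate that class $a$ needs after receiving a free
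observation of precision $P$. Put $\Delta=\max\{\Delta_1,\Delta_2\}$, where
\begin{align}
\label{eq:D1}
\Delta_1&=\max_{(a,b,c)}\big[\rho_a(0)+\rho_b(L_{ab})+\rho_c(\wt L_c)\big],\\
\label{eq:D2}
\Delta_2&=\max_{(a,b,c)}\ \max_{\ell\in\{1,2,3\}}\ \frac12\Big[
\sum_{j\ne\ell}\rho_j(0)+\rho_\ell(L_0)+\rho_a(\wh L_a)
+\rho_b(\wt L_b)+\rho_c(\wt L_c)\Big].
\end{align}

\begin{theorem}
\label{thm:lower}
Every three-class instance satisfies
$R_{\rm cov}\ge\Delta-\big(\frac54+\frac12\log\frac43\big)k\ge\Delta-1.5k$.
\end{theorem}

The matrix facts used here and in Section~\ref{sec:ach} are collected in the
following lemma, which is proved in Appendix~\ref{app:matrix}.

\begin{lemma}
\label{lem:matrix}
Let $A,B,J,L,P$ be positive definite $k\times k$ matrices.
\begin{enumerate}
\item[(i)] $|A:B|\,|A+B|=|A|\,|B|$ and $A:B\preceq(A+B)/4$.
\item[(ii)] $|L+P|\,|J+L:P|\ge|L|\,|J+P|$.
\item[(iii)] $\Tr(\Sigma_a\wh L_a)\le k$.
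\item[(iv)] There are $2k\times k$ matrices $H_1,H_2,H_3$ with
$H_1+H_2+H_3=0$ and $H_a^TH_a=\wt L_a$.
\end{enumerate}
\end{lemma}

\subsection{The Message Seen Through an Auxiliary Observation}

Fix a code of rate $R$ that meets the constraints. For an observation $Z$ of
precision $P$, let
\begin{align*}
G(P)&=\tfrac1nH(\M|Z^n),\\
F(P)&=\tfrac1nh(X^n|\M,Z^n)-\tfrac k2\log2\pi e
=-\tfrac12\log|K_X^{-1}+P|-G(P).
\end{align*}
These quantities depend on $Z$ only through $P$. Both are finite and
nonincreasing in $P$, and $0\le G\le R$. For $P\succ0$ we also use
\[
\bar G(P)=-\tfrac12\log|P|-F(P)\ \ge\ G(P).
\]

\begin{lemma}
\label{lem:submod}
If $A,B\succ0$, $A:B\preceq P\preceq A$ and $P\preceq B$, then
\[
\bar G(A)+\bar G(B)\ge\bar G(P)+G(A+B-P)-\frac12\log\frac{|A+B|}{|A+B-P|}.
\]
\end{lemma}
\begin{proof}
Let $Z,Z',Z''$ be conditionally independent observations of precisions $P$,
$A-P$ and $B-P$. The noise in $Z'$ is independent of everything else, so
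\[
F(P)-F(A)=\tfrac1nI(X^n;Z'^n|\M,Z^n)
\ge\tfrac1nI(X^n;Z'^n|\M,Z^n,Z''^n)=F(B)-F(A+B-P).
\]
In terms of $\bar G$, this says that
\[
\bar G(A)+\bar G(B)\ge\bar G(P)+\bar G(A+B-P)
-\frac12\log\frac{|A|\,|B|}{|P|\,|A+B-P|}.
\]
Lemma~\ref{lem:matrix}(i) gives $|A|\,|B|\le|P|\,|A+B|$, and $\bar G\ge G$.
\end{proof}

The distortion constraints enter through the numbers
\[
e_a=-\tfrac12\log|L_a|-\max_{i\in\mc C_a}F(O_i).
\]
Informally, $e_a$ is the part of the rate that class $a$ does not use.

\begin{lemma}
\label{lem:dec}
For each class $a$,
\begin{enumerate}
\item[(i)] $G(P)\ge\rho_a(P)+e_a$ for all $P\succeq0$;
\item[(ii)] $e_a\ge\bar G(L_a)-k/2$;
\item[(iii)] $G(P)\ge\rho_a(L_a:P)$ for all $P\succ0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $i\in\mc C_a$ and let $Z=P^{1/2}X+N$.

(i) By monotonicity of $G$ and $F$,
\[
G(P)\ge G(O_i+P)\ge-\tfrac12\log|J_i+P|-F(O_i)
\ge\tfrac12\log\frac{|L_a|}{|J_i+P|}+e_a .
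\]
Now maximize over $i$.

(ii) The estimate $P^{1/2}\wh X_i$ of $Z$ has time-averaged error covariance at
most $I+P^{1/2}\Sigma_aP^{1/2}$. The Gaussian maximum entropy bound gives
\[
F(O_i)-F(O_i+P)=\tfrac1n\big[h(Z^n|\M,Y_i^n)-h(N^n)\big]
\le\tfrac12\log|I+\Sigma_aP|.
\]
Take $P=L_a-O_i$, which lies between $0$ and $L_a$. Then
$F(O_i)\le F(L_a)+k/2$ for every $i\in\mc C_a$, which is the claim.

(iii) We use a linear estimate, as in the variance-drop lemma of~\cite{uw}. The
estimate $(L_a+P)^{-1}(L_a\wh X_i+P^{1/2}Z)$ of $X$ has time-averaged error
covariance
\[
(L_a+P)^{-1}(L_aE_iL_a+P)(L_a+P)^{-1}\preceq(L_a+P)^{-1}.
\]
Thus $F(O_i+P)\le-\frac12\log|L_a+P|$. By Lemma~\ref{lem:matrix}(ii),
\[
G(P)\ge G(O_i+P)\ge\frac12\log\frac{|L_a+P|}{|J_i+P|}
\ge\frac12\log\frac{|L_a|}{|J_i+L_a:P|}.
\]
Again maximize over $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\kappa=1+\frac12\log\frac43$. Lemma~\ref{lem:dec}(i) with $P=0$ gives
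\begin{equation}
\label{eq:start}
R\ge\rho_j(0)+e_j,\qquad j=1,2,3.
\end{equation}
Apply Lemma~\ref{lem:submod} with $(A,B,P)=(L_a,L_b,L_{ab})$. By
Lemma~\ref{lem:matrix}(i), the logarithmic term is at most
$\frac k2\log\frac43$. By Lemma~\ref{lem:dec}(iii),
\[
G(L_a+L_b-L_{ab})\ge G(L_a+L_b)\ge\rho_c(\wt L_c).
\]
Combining these with Lemma~\ref{lem:dec}(ii), we obtain
\begin{equation}
\label{eq:pair}
e_a+e_b\ge\bar G(L_{ab})+\rho_c(\wt L_c)-\kappa k .
\end{equation}
Lemma~\ref{lem:dec}(i) gives $\bar G(L_{ab})\ge\rho_b(L_{ab})+e_b$. Substitute
this into \eqref{eq:pair}, cancel $e_b$, and use \eqref{eq:start} with $j=a$.
The result is $R\ge\Delta_1-\kappa k$.

For $\Delta_2$, note that
$L_{ab}:L_{ac}=(2\Sigma_a+\Sigma_b+\Sigma_c)^{-1}\preceq L_0$ and that $L_0$ is
dominated by both $L_{ab}$ and $L_{ac}$. In particular
$\wh L_a\succeq\frac12(L_{ab}+L_{ac})$. Lemmas~\ref{lem:submod} and
\ref{lem:dec}(i) now give, for any $\ell$,
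\[
\bar G(L_{ab})+\bar G(L_{ac})\ge G(L_0)+G(\wh L_a)-\tfrac k2
\ge\rho_\ell(L_0)+e_\ell+\rho_a(\wh L_a)+e_a-\tfrac k2 .
\]
Add \eqref{eq:pair} for the pairs $(a,b)$ and $(a,c)$, insert this bound, and
subtract $e_a+e_\ell$ from both sides. This leaves
\[
\sum_{j\ne\ell}e_j\ge\rho_\ell(L_0)+\rho_a(\wh L_a)+\rho_b(\wt L_b)
+\rho_c(\wt L_c)-\big(2\kappa+\tfrac12\big)k .
\]
Adding \eqref{eq:start} for the two indices $j\ne\ell$ yields
$R\ge\Delta_2-(\kappa+\frac14)k$. \hfill$\square$

\section{Optimality Results}
\label{sec:results}

\subsection{Three Decoders}

\begin{theorem}
\label{thm:gap}
Every three-class instance, with any number of decoders, satisfies
\[
\Delta-1.5k\ \le\ R_{\rm cov}\ \le\ \Delta+3.4k .
\]
\end{theorem}

The lower bound is Theorem~\ref{thm:lower}, and the upper bound is proved in
Section~\ref{sec:ach}. By \eqref{eq:reduce}, the theorem covers every instance
with three decoders.

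\begin{corollary}
\label{cor:general}
Let $m=3$, and let $\Gamma_1,\Gamma_2,\Gamma_3$ be arbitrary distortion
measures. Let $\Delta^*$ be the infimum of $\Delta$, with $\mc C_i=\{i\}$, over
all $0\prec\Sigma_i\preceq K_{X|Y_i}$ such that
$\Gamma_i(\Sigma_i)\preceq D_i$. Then
$\Delta^*-1.5k\le R(\mb D)\le\Delta^*+3.4k$.
\end{corollary}

The next result, proved in Appendix~\ref{app:binning}, shows that binning
jointly Gaussian descriptions does not give a constant gap.

\begin{proposition}
\label{prop:binning}
Let $m=3$, $k=2$, $K_X=I$, $v_1=(1,0)^T$, $v_2=(0,1)^T$ and $v_3=(1,1)^T$. For
$r,\lambda>0$ let $J_a=I+\lambda v_av_a^T$ and $L_a=I+4^r\lambda v_av_a^T$.
Then $R_{\rm cov}\le2r+9$. The simultaneous decoding bound of~\cite{uw_lp},
optimized over jointly Gaussian auxiliary variables without time sharing, has
lower limit at least $3r$ as $\lambda\to\infty$.
\end{proposition}

\subsection{Four or More Decoders}

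For $s\in\RR$ let $\pi_s(x)=x_1+sx_2$, and let $\pi_\infty(x)=x_2$. Let $\mc S$
be a finite subset of $\QQ\cup\{\infty\}$ with at least two elements, and let
$\alpha\in\RR\setminus\mc S$.

\begin{definition}[\cite{katz_tao,green,tao}]
The \emph{sum-difference exponent} $\sigma=\sigma(\mc S;\alpha)$ is the least
constant such that
\[
H(\pi_\alpha U)\le\sigma\max_{s\in\mc S}H(\pi_sU)
\]
for every finitely supported random variable $U$ in $\ZZ^2$.
\end{definition}

Variables of the form $(U_1,0)$ show that $\sigma\ge1$. Two projections
determine $U$, so $\sigma\le2$. The exponent is usually considered for rational
$\alpha$. For irrational $\alpha$ the map $\pi_\alpha$ is injective on $\ZZ^2$,
and uniform distributions on large squares show that $\sigma=2$.

For $0<\delta<1$, consider the following instance with $|\mc S|+1$ decoders and
componentwise MSE constraints. The source $X=(X_1,X_2,X_3)$ and all noises are
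independent standard Gaussians.
\begin{itemize}
\item Decoder $s\in\mc S$ observes $Y_s=\pi_s(X)+\delta N_s$. Its constraints
are $(1,1,\delta^2)$, so it needs only $X_3$.
\item Decoder $*$ observes $Y_*=(\pi_\alpha(X)+\delta N,\ X_3+\delta N')$. Its
constraints are $(\delta^2,\delta^2,\delta^2)$.
\end{itemize}
Denote the optimal rate by $R_{\mc S,\alpha}(\delta)$.

\begin{theorem}
\label{thm:slope}
For all such $\mc S$ and $\alpha$,
\[
\gamma(\mc S;\alpha):=\lim_{\delta\to0}
\frac{R_{\mc S,\alpha}(\delta)}{\log(1/\delta)}
=1+\frac1{\sigma(\mc S;\alpha)} .
\]
\end{theorem}

\begin{remark}
\label{rem:tao}
Take $\mc S=\{0,1,\infty\}$, so that there are four decoders. Tao
\cite[Thm.~1.3(i)]{tao} proved that $2-\sigma(\mc S;p/q)$ lies between positive
constant multiples of $1/\log(2+|p|+|q|)$, for every $p/q\notin\{0,1\}$ in
lowest terms. Thus $\gamma=3/2$ at every irrational $\alpha$, and $\gamma>3/2$
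at every rational $\alpha\notin\{0,1\}$. The case $\alpha=-1$ is the original
problem of~\cite{katz_tao}. The bounds $1.77898\le\sigma\le11/6$ recorded in
\cite{tao} give $17/11\le\gamma\le1.563$ there. See~\cite{farnamfar} for a
recent improvement.
\end{remark}

\begin{remark}
With $\mc S=\{0,\infty\}$ and $\alpha=-1$ there are three decoders, and
$\gamma=3/2$. Let $\Pi_i$ project onto the components that decoder $i$ needs,
and take $L_i=J_i+\delta^{-2}\Pi_i$. Then $\Delta_1=\log(1/\delta)+O(1)$ and
$\Delta_2=\frac32\log(1/\delta)+O(1)$. So $\Delta_2$ cannot be dropped from
Theorem~\ref{thm:gap}.
\end{remark}

\begin{definition}
\label{def:tame}
A real function of finitely many real variables is \emph{tame} if its graph is
first-order definable, with real parameters, in $(\RR,+,\cdot,<,\exp)$.
\end{definition}

Any expression formed from arithmetic operations, logarithms, exponentials,
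case distinctions, and infima and suprema over finitely many real variables is
tame. This includes $\Delta$, $\Delta^*$, and log-determinant bounds optimized
over Gaussian auxiliary variables of any fixed dimension.

\begin{corollary}
\label{cor:tame}
Let $m=4$ and $k=3$. There is no tame function $\Psi$ of the matrices $K_X$,
$K_{X|Y_i}$ and $D_i$ with the following property: for every $\epsilon>0$ there
is a $C$ such that $|R(\mb D)-\Psi|\le\epsilon R(\mb D)+C$ for all instances.
In particular, no tame function is within a constant of $R(\mb D)$. This holds
for componentwise MSE constraints, and also for covariance constraints with
$D_i\preceq K_{X|Y_i}$.
\end{corollary}

So the number three is best possible both in Corollary~\ref{cor:general} and in
Theorem~\ref{thm:gap}.

The arithmetic Kakeya conjecture asserts that
$\inf_{\mc S}\sigma(\mc S;-1)=1$. It implies the Kakeya conjecture in all
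dimensions~\cite{green,tao}. Theorem~\ref{thm:slope} gives it an operational
meaning.

\begin{corollary}
\label{cor:kakeya}
The arithmetic Kakeya conjecture holds if and only if
$\sup_{\mc S}\gamma(\mc S;-1)=2$.
\end{corollary}

Slope $2$ is achieved by describing $X_2$ and $X_3$ separately, without using
any $Y_s$. Think of the decoders $s\in\mc S$ as one receiver that knows a noisy
rational projection of $(X_1,X_2)$, while the encoder does not know which one.
The conjecture says that, as this uncertainty grows, the value of that side
information becomes a vanishing fraction of the rate at high resolution.

\section{Achievable Schemes}
\label{sec:ach}

\subsection{A Lossless Problem with a Linear Layer}

Let $W_0$, $W_{12},W_{13},W_{23}$, $Q_1,Q_2,Q_3$ and $V_1,V_2,V_3$ be integer
random vectors with finite first moments, such that $Q_1+Q_2+Q_3=0$. We write
$W_{ba}=W_{ab}$. An encoder sees i.i.d.\ copies of these vectors. Decoder
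$i\in\mc C_a$ sees i.i.d.\ side information $Y_i'$, on an arbitrary alphabet,
and wants
\[
T_a=(W_0,W_{ab},W_{ac},Q_a,V_a).
\]
Define $\eta_a,\ \eta_a^0,\ \eta_a^b,\ \wh\eta_a,\ \wt\eta_a$ as
$\max_{i\in\mc C_a}H(T_a|C,Y_i')$, where $C$ is, respectively,
\begin{equation}
\label{eq:levels}
\emptyset,\quad W_0,\quad(W_0,W_{ab}),\quad(W_0,W_{ab},W_{ac}),\quad
(W_0,W_{ab},W_{ac},Q_a).
\end{equation}
Let $\Delta_\eta$ be the value of $\max\{\Delta_1,\Delta_2\}$ when these five
numbers are written in place of $\rho_a(0)$, $\rho_a(L_0)$, $\rho_a(L_{ab})$,
$\rho_a(\wh L_a)$ and $\rho_a(\wt L_a)$ in \eqref{eq:D1} and \eqref{eq:D2}.

\begin{lemma}
\label{lem:hash}
At any rate above $\Delta_\eta$, there are random codes with which every
decoder recovers its $T_a^n$ with probability tending to one.
\end{lemma}
\begin{proof}
\emph{The code.} With probability tending to one, all coordinates in a block
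lie in $[-n,n]$. Choose a prime $p\in(2n,4n]$, so that reduction modulo $p$ is
injective on this box. A \emph{hash of rate $x$} is a uniformly random
$\mathbb F_p$-linear map with $\lceil nx/\log p\rceil$ outputs. Two distinct
inputs collide with probability at most $2^{-nx}$. Put
\[
\Phi_1=(W_0,0,W_{12},W_{13},0,Q_1),\qquad
\Phi_2=(0,W_0,-W_{12},0,W_{23},Q_2),\qquad
\Phi_3=-\Phi_1-\Phi_2 .
\]
Each $\Phi_a$ is in one-to-one correspondence with $(W_0,W_{ab},W_{ac},Q_a)$.
Using independent hashes, the encoder sends a hash of $W_0^n$ of rate $x$, of
each $(W_0,W_{ab})^n$ of rate $y_{ab}$, and of each $T_a^n$ of rate
$v_a+2\epsilon$. It also sends the images of $\Phi_1^n$ and $\Phi_2^n$ under one
further hash, of rate $z$. By linearity these determine the image of
$\Phi_3^n$.

\emph{Decoding.} Decoder $i\in\mc C_a$ looks for a unique sequence in the box
that matches the five hash values relevant to it and is typical in the
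following sense. For each $C$ in \eqref{eq:levels}, with both orders of $b$ and
$c$, its conditional probability given its own $C$-part and $Y_i'^n$ is at
least $2^{-n(H(T_a|C,Y_i')+\epsilon)}$. The true sequence is typical with
probability tending to one. At most $2^{n(H(T_a|C,Y_i')+\epsilon)}$ typical
sequences share its $C$-part. Classify a competing sequence by the largest $C$
on which it agrees with the truth, and note which hash inputs must then differ.
A union bound shows that the error probability vanishes if
\begin{equation}
\label{eq:conds}
\begin{gathered}
x+y_{ab}+y_{ac}+z+v_a\ge\eta_a,\qquad y_{ab}+y_{ac}+z+v_a\ge\eta_a^0,\\
y_{ac}+z+v_a\ge\eta_a^b,\qquad z+v_a\ge\wh\eta_a,\qquad v_a\ge\wt\eta_a
\end{gathered}
\end{equation}
for all $(a,b,c)$.

\emph{The rates.} Let $g_a^0=\eta_a-\eta_a^0$, and define $g_a^b$, $\wh g_a$
and $\wt g_a$ likewise. Then $0\le g_a^0\le g_a^b\le\wh g_a\le\wt g_a$. Set
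\[
x=\min_\ell g_\ell^0,\qquad
\omega=\min_{(a,b,c)}\min\Big\{g_a^b+\wt g_c,\
\tfrac12\big(x+\wh g_a+\wt g_b+\wt g_c\big)\Big\},
\]
so that $\Delta_\eta=\sum_a\eta_a-\omega$. Write $y=y_{12}+y_{13}+y_{23}$ and
choose
\[
y_{ab}=(\omega-x-\wt g_c)^+,\qquad z=\omega-2x-y,\qquad
v_a=\eta_a-x-y_{ab}-y_{ac}-z .
\]
The first condition in \eqref{eq:conds} holds with equality. The others become
\[
x\le g_a^0,\qquad x+y_{ab}\le g_a^b,\qquad x+y_{ab}+y_{ac}\le\wh g_a,\qquad
x+y_{ab}+y_{ac}+z\le\wt g_a .
\]
The first of these is clear. The second follows from the first if $y_{ab}=0$,
and from $\omega\le g_a^b+\wt g_c$ otherwise. The third follows from the second
if $y_{ab}y_{ac}=0$, and from $2\omega\le x+\wh g_a+\wt g_b+\wt g_c$ otherwise.
The left side of the fourth is $\omega-x-y_{bc}$, which is at most $\wt g_a$.
In particular $v_a\ge\wt\eta_a\ge0$.

It remains to check that $z\ge0$. According as zero, one, two or three of the
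$y_{ab}$ are positive, this follows from
\[
\omega\ge2x,\qquad \wt g_a\ge x,\qquad \omega\le\wt g_a+\wt g_b,\qquad
2\omega\le x+\wt g_1+\wt g_2+\wt g_3,
\]
all of which hold by the definitions. The total rate is
$x+y+2z+\sum_av_a+6\epsilon+o(1)=\Delta_\eta+6\epsilon+o(1)$.
\end{proof}

\subsection{The Upper Bound in Theorem~\ref{thm:gap}}

\emph{Quantization.} Let $\epsilon>0$. By~\cite{zamir}, for some $d$ there is a
lattice $\Lambda\subset\RR^d$ whose Voronoi cell $\mc V$ has second moment $1$
per dimension and satisfies
\[
\tfrac1d\log\vol\mc V\ge\tfrac12\log2\pi e-\epsilon .
\]
Arrange $d$ source vectors as the columns of a matrix $\mb X$. To
\emph{quantize with a matrix $H$} is to round each row of $H\mb X+\Xi$ to the
nearest point of $\Lambda$, where the rows of the dither $\Xi$ are independent
and uniform on $\mc V$. The result minus $\Xi$ equals $H\mb X$ plus a noise
whose rows are independent, uniform on $\mc V$, and independent of the source
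and side information. All dithers are independent and, for now, known to all
terminals.

Let $\tau_1=\tau_2=1$ and $\tau_3=2$. Obtain $W_0$, $W_{ab}$ and $V_a$ by
quantizing with the square roots of
\[
L_0,\qquad L_{ab}-L_0,\qquad L_a-\wt L_a/\tau_a,
\]
respectively. Obtain $Q_1$ and $Q_2$ by quantizing with the matrices $H_1$ and
$H_2$ of Lemma~\ref{lem:matrix}(iv). Put $Q_3=-Q_1-Q_2$, and regard minus the
sum of the two dithers as the dither of $Q_3$. Then $Q_3$ minus its dither is
$H_3\mb X$ plus a noise of variance $2$.

After the dithers are subtracted, the time-averaged second moments of the parts
of $T_a$ are those of Gaussian observations with independent noises. For the
five choices of $C$ in \eqref{eq:levels}, the precision $P_C$ in this Gaussian
model is
\begin{equation}
\label{eq:prec}
0,\qquad L_0,\qquad L_{ab},\qquad\wh L_a,\qquad\wh L_a+\wt L_a/\tau_a,
\end{equation}
and the precision of all of $T_a$ is $\wh L_a+L_a$.

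\emph{Rate.} Apply Lemma~\ref{lem:hash}, identifying $\Lambda$ with $\ZZ^d$ and
letting $Y_i'$ consist of $Y_i^d$ and all the dithers. Fix $i\in\mc C_a$ and
$C$. Let $Z_C$ and $Z'$ be $C$ and the rest of $T_a$, with their dithers
subtracted. Let $q\le6k$ be the number of rows of $Z'$. The residue
$Z'\bmod\Lambda^q$ is a function of the dithers. It is uniform on the torus and
independent of $(Z_C,Y_i^d)$. Hence
\[
H(T_a|C,Y_i')\le H(Z'\,|\,Z'\bmod\Lambda^q,\,Z_C,Y_i^d)
=h(Z'|Z_C,Y_i^d)-q\log\vol\mc V .
\]
Subtract from each column of $Z'$ its best linear estimate in the Gaussian
model, and apply the maximum entropy bound. The noise covariance of a column of
$Z'$ has determinant $1$, unless $Z'$ includes $Q_3$, in which case it has
determinant $2^{2k}$. Therefore
\begin{equation}
\label{eq:entropy}
\frac1dH(T_a|C,Y_i')\le\frac12\log\frac{|J_i+\wh L_a+L_a|}{|J_i+P_C|}
+k\cdot1\{Z'\text{ includes }Q_3\}+6k\epsilon .
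\end{equation}
We have $J_i\preceq L_a$, so Lemma~\ref{lem:matrix}(iii) gives
$\Tr[\Sigma_a(J_i+\wh L_a+L_a)]\le3k$. By the arithmetic--geometric mean
inequality,
\[
|J_i+\wh L_a+L_a|\le3^k|L_a| .
\]
For the last choice in \eqref{eq:prec}, $Z'$ does not include $Q_3$, and
$|J_i+P_C|\ge\tau_a^{-k}|J_i+\wt L_a|$. It follows from \eqref{eq:entropy} that
each $\eta$-term of class $a$, divided by $d$, exceeds the corresponding
$\rho$-term by at most
\[
\tfrac k2\log3+k\cdot1\{a=3\}+6k\epsilon .
\]
In each expression in \eqref{eq:D1} and \eqref{eq:D2}, the terms of each class
have total weight one. Thus
\[
\Delta_\eta/d\le\Delta+\big(\tfrac32\log3+1\big)k+18k\epsilon,
\]
and $\frac32\log3+1<3.4$.

\emph{Distortion.} Decoder $i\in\mc C_a$ applies the best linear estimator of
the Gaussian model to each column. With the correct $T_a$, the error matrix
would be $(J_i+\wh L_a+L_a)^{-1}$, which is strictly below $\Sigma_a$. Let the
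decoder output zero if decoding fails or if its estimate has empirical power
above $\Tr K_X+1$. The output then has bounded power, and it differs from the
ideal estimate with vanishing probability. So, averaged over the dithers and
hashes, $E_i\prec\Sigma_a$ for long blocks.

Finally, concatenate many codes drawn independently from this ensemble. By the
law of large numbers, some such concatenation is a deterministic code with
$E_i\prec\Sigma_a$ for all decoders at once. \hfill$\square$

\subsection{The Upper Bound in Theorem~\ref{thm:slope}}
\label{sec:ach_slope}

Put $t=\log(1/\delta)$ and let $t$ be large. Here and in
Section~\ref{sec:converse}, constants in $O(\cdot)$ depend only on $\mc S$ and
$\alpha$. Let $[\xi]=\lfloor\bar\xi/\delta\rfloor$, where $\bar\xi$ is $\xi$
clipped to $[-t,t]$. For zero-mean Gaussian $\xi$ of bounded variance, the
estimate $\delta([\xi]+\frac12)$ has MSE below $\delta^2$. Let
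$Q=([X_1],[X_2])$ and $Q'=[X_3]$. Each $[X_j]$ has entropy $t+O(1)$.

We repeatedly use the following consequence of the maximum entropy bound. If
the letters of $B^n$ lie in a fixed lattice in $\RR$ and can be estimated from
$V$ with average MSE $\mu$, then
\begin{equation}
\label{eq:maxent}
H(B^n|V)\le\tfrac n2\log(1+\mu)+O(n).
\end{equation}

\begin{lemma}
\label{lem:additive}
For every random variable $U$ in $\ZZ^2\cap[0,2^{t+1}]^2$,
\[
R_{\mc S,\alpha}(\delta)\le2t+\max_{s\in\mc S}H(\pi_sU)
-H(\lfloor\pi_\alpha U\rfloor)+O(1).
\]
\end{lemma}
\begin{proof}
Take $U$ independent of the source and noises. Put $W=(Q+U,Q')$ and
$B=\lfloor\pi_\alpha U\rfloor$. Let the decoders use only $[Y_i]$, so that all
alphabets are finite. Send a Wyner--Ziv description with test channel $W$,
binned for the worst decoder, and then a Slepian--Wolf bin of $Q^n$ for decoder
$*$. This standard scheme~\cite{berger,uw_lp} delivers $Q'$ to all decoders and
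$Q$ to decoder $*$, with vanishing block error probability, at any rate above
\begin{equation}
\label{eq:wz}
\max_iI(Q,Q';W\,|\,[Y_i])+H(Q\,|\,W,[Y_*]).
\end{equation}
The reconstructions are bounded, so the distortion constraints are met.

We have $I(Q,Q';W|[Y_i])=H(W|[Y_i])-H(U)$. For $s\in\mc S$, choose another
$s'\in\mc S$. The variables $Q'$, $\pi_{s'}(Q+U)$, $\pi_sU$ and $\pi_sQ$
determine $W$, and $[Y_s]$ estimates $\pi_sQ$ with MSE $O(1)$. By
\eqref{eq:maxent},
\[
H(W|[Y_s])\le2t+H(\pi_sU)+O(1).
\]
For decoder $*$, the variable $B$ and the second coordinate of $Q+U$ each have
entropy at most $t+O(1)$. From these two and $[Y_*]$, the rest of $W$ can be
estimated with MSE $O(1)$. So $H(W|[Y_*])\le2t+O(1)$.

Finally, $(W,[Y_*])$ estimates $\pi_\alpha U=\pi_\alpha(Q+U)-\pi_\alpha Q$ with
MSE $O(1)$. Therefore
\[
H(Q|W,[Y_*])=H(U|W,[Y_*])\le H(U|B)+O(1)=H(U)-H(B)+O(1).
\]
Substitute these bounds into \eqref{eq:wz}.
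\end{proof}

\emph{Rational $\alpha$.} Rescale $\pi_\alpha$ and the $\pi_s$ to linear forms
$\lambda_\alpha$ and $\lambda_s$ with integer coefficients. Fix
$\epsilon\in(0,1)$ and a finitely supported $U_0$ in $\ZZ^2$ with
$h_0:=H(\pi_\alpha U_0)>0$ and
$\max_sH(\pi_sU_0)\le(1/\sigma+\epsilon)h_0$. Let $U_1,\dots,U_l$ be
independent copies of $U_0$, where $l=\lfloor(1-\epsilon)t/h_0\rfloor$. Take a
prime $p\in[2^t,2^{t+1}]$ and $\theta\in\mathbb F_p^l$, and put
\[
U=\sum_{j=1}^l\theta_jU_j\bmod p\ \in\{0,\dots,p-1\}^2 .
\]
Modulo $p$ we have $\lambda_sU=\sum_j\theta_j\lambda_sU_j$, and $\lambda_sU$
takes $O(1)$ values in each residue class. Hence
\[
H(\pi_sU)\le lh_0(1/\sigma+\epsilon)+O(1).
\]
For large $t$, the sequence $(\lambda_\alpha U_j)_{j\le l}$ has at most
$p^{1-\epsilon/2}$ typical values, and these are distinct modulo $p$. For
uniformly random $\theta$, two of them give the same
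$\lambda_\alpha U\bmod p$ with probability $1/p$. So for some $\theta$ the
sequence can be recovered from $\lambda_\alpha U$ with vanishing error
probability, and Fano's inequality gives $H(\lambda_\alpha U)\ge lh_0-o(t)$.
Passing from $\lambda_\alpha U$ to $\lfloor\pi_\alpha U\rfloor$ loses $O(1)$
bits. Lemma~\ref{lem:additive} yields
\[
\limsup_{\delta\to0}R_{\mc S,\alpha}(\delta)/t
\le2-(1-\epsilon)(1-1/\sigma-\epsilon).
\]
The right side tends to $1+1/\sigma$ as $\epsilon\to0$.

\emph{Irrational $\alpha$.} We use a theorem of Rapaport~\cite{rapaport}, which
extends work of Hochman~\cite{hochman}. Let $\xi=\sum_{j\ge1}\vartheta^j\zeta_j$,
where $\vartheta\in(0,1)$ is algebraic and the $\zeta_j$ are i.i.d., real and
finitely supported. Suppose that there are no exact overlaps, meaning that for
every $l$ the sum of the first $l$ terms determines $\zeta_1,\dots,\zeta_l$.
Then the law of $\xi$ has dimension $\min\{1,H(\zeta_1)/\log(1/\vartheta)\}$.
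Self-similar measures are exact dimensional~\cite{feng}, so this dimension
equals $\lim_{u\to\infty}H(\lfloor2^u\xi\rfloor)/u$.

Fix an integer $\beta\ge2$, and let $U_1,U_2,\dots$ be independent and uniform
on $\{0,\dots,\beta-1\}^2$. Take $\vartheta=\beta^{-2}$ and
$\zeta_j=\pi_\alpha U_j$. There are no exact overlaps, because $\pi_\alpha$ is
injective on $\QQ^2$. So $\xi$ has dimension one. With
$l=\lfloor t/(2\log\beta)\rfloor$, put
\[
U=\sum_{j=1}^l\beta^{2(l-j)}U_j .
\]
Then $|\pi_\alpha U-\beta^{2l}\xi|=O(1)$, and so
$H(\lfloor\pi_\alpha U\rfloor)=t-o(t)$. Also
$H(\pi_sU)\le lH(\pi_sU_1)\le l(\log\beta+O(1))$. Lemma~\ref{lem:additive}
gives
\[
\limsup_{\delta\to0}R_{\mc S,\alpha}(\delta)/t\le\tfrac32+O(1/\log\beta).
\]
Letting $\beta\to\infty$ gives $3/2=1+1/\sigma$. \hfill$\square$

\section{Converse Results for Four or More Decoders}
\label{sec:converse}

\subsection{The Lower Bound in Theorem~\ref{thm:slope}}

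The inequality that defines $\sigma$ holds for blocks and under conditioning,
with the same constant. This is standard, and we include the argument.
Projections act on blocks letter by letter.

\begin{lemma}
\label{lem:tensor}
Let $U\in(\ZZ^2)^n$ and $V$ be finitely supported random variables. Then
\[
H(\pi_\alpha U|V)\le\sigma\max_{s\in\mc S}H(\pi_sU|V).
\]
\end{lemma}
\begin{proof}
First let $V$ be constant. For an integer $K$, put $U'=\sum_jK^jU_j\in\ZZ^2$.
Then $\pi_sU'=\sum_jK^j\pi_sU_j$. For all but finitely many $K$, this sum
determines $\pi_sU$ for every $s\in\mc S\cup\{\alpha\}$. Apply the definition
of $\sigma$ to $U'$.

In general, choose $v_1,\dots,v_l$ whose empirical distribution tends to the
law of $V$. Concatenate independent blocks with the conditional laws of $U$
given $V=v_1,\dots,V=v_l$. Apply the first case, divide by $l$, and let
$l\to\infty$.
\end{proof}

Fix a code that meets the constraints. Let $Q$ and $Q'$ be as in
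Section~\ref{sec:ach_slope}. In this subsection all variables are blocks of
length $n$. For finite-valued functions $B$ and $V$ of $X$,
\begin{equation}
\label{eq:swap}
H(B|\M,V)\le H(B|\M,Y_i)+I(X;Y_i|\M,V)
\le H(B|\M,Y_i)+h(Y_i|V)-h(Y_i|X).
\end{equation}
The distortion constraints and \eqref{eq:maxent} give $H(Q'|\M,Y_s)=O(n)$ and
$H(Q|\M,Y_*)=O(n)$. Moreover, $\pi_sQ$ estimates $Y_s$, and
$(\pi_\alpha Q,Q')$ estimates $Y_*$, with MSE $O(\delta^2)$. The variable $Q'$
alone estimates the second component of $Y_*$ with that accuracy. Three
applications of \eqref{eq:swap} now give
\begin{align}
\label{eq:c1}
H(Q'|\M,\pi_sQ)&=O(n),\\
\label{eq:c2}
H(Q|\M,Q',\pi_\alpha Q)&=O(n),\\
\label{eq:c3}
u:=H(Q|\M,Q')&\le nt+O(n).
\end{align}
For $s\in\mc S$ we have $H(Q,Q'|\pi_sQ)\ge2nt-O(n)$, because $s$ is rational or
infinite and \eqref{eq:maxent} applies to $\pi_sQ$. Using \eqref{eq:c1},
\begin{align*}
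H(\M)&\ge I(Q,Q';\M|\pi_sQ)\\
&=H(Q,Q'|\pi_sQ)-H(Q'|\M,\pi_sQ)-H(Q|\M,Q',\pi_sQ)\\
&\ge2nt-u+H(\pi_sQ|\M,Q')-O(n).
\end{align*}
By \eqref{eq:c2}, $H(\pi_\alpha Q|\M,Q')\ge u-O(n)$. Lemma~\ref{lem:tensor}
therefore provides an $s\in\mc S$ with $H(\pi_sQ|\M,Q')\ge u/\sigma-O(n)$.
Since $\sigma\ge1$, \eqref{eq:c3} gives
\[
H(\M)\ge2nt-(1-1/\sigma)u-O(n)\ge(1+1/\sigma)nt-O(n).
\]
Thus $R_{\mc S,\alpha}(\delta)\ge(1+1/\sigma)t-O(1)$. This completes the proof
of Theorem~\ref{thm:slope}, and Corollary~\ref{cor:kakeya} follows at once.
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:tame}}

By Wilkie's theorem~\cite{wilkie}, every subset of $\RR$ that is definable in
$(\RR,+,\cdot,<,\exp)$ is a finite union of points and intervals.

Suppose that $\Psi$ exists for componentwise MSE constraints. Take
$\mc S=\{0,1,\infty\}$. The matrices that specify the instances of
Theorem~\ref{thm:slope} are rational functions of $(\alpha,\delta)$. So $\Psi$
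restricts to a tame function $\Psi(\alpha,\delta)$, and the set
\[
\Big\{\alpha\in(0,1):\ \lim_{\delta\to0}
\Psi(\alpha,\delta)/\log(1/\delta)=3/2\Big\}
\]
is definable. The assumed accuracy of $\Psi$ forces this limit to equal
$\gamma(\mc S;\alpha)$. By Remark~\ref{rem:tao}, the set consists of the
irrational numbers in $(0,1)$. This contradicts Wilkie's theorem.

Now suppose that $\Psi$ exists for covariance constraints. Its infimum over the
set in \eqref{eq:reduce} is a tame function with the same accuracy for
componentwise MSE constraints, which we have just ruled out. \hfill$\square$

\section{Concluding Remarks}
\label{sec:conclusion}

The change between three and four decoders has a simple geometric source. Any
three distinct lines through the origin of a plane can be brought to the form
$x_1$, $x_2$, $x_1+x_2$ by a change of coordinates, and then one lattice serves
all three. Lemma~\ref{lem:matrix}(iv) is the matrix version of this fact. A
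fourth line brings in a cross-ratio, and Theorem~\ref{thm:slope} shows that the
rate depends on its arithmetic.

Our results are approximate or asymptotic. Theorem~\ref{thm:gap} is informative
only at rates above a few bits per dimension, and we have not optimized its
constants. We do not determine the exact rate, even for two decoders. For four
decoders, Corollary~\ref{cor:tame} leaves open whether a tame formula gives the
high-resolution slope outside a set of parameters of measure zero, as it does
within the family of Theorem~\ref{thm:slope}.

\appendices

\section{Proof of Lemma~\ref{lem:matrix}}
\label{app:matrix}

(i) The determinant identity follows from $A:B=A(A+B)^{-1}B$. Diagonalizing $A$
and $B$ simultaneously by a congruence reduces the inequality to
$xy/(x+y)\le(x+y)/4$.

(ii) Consider the quadratic form $x^TJx+y^TPy+(x-y)^TL(x-y)$. In the variables
$(x,y)$ and in the variables $(x,x-y)$, its matrices are
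\[
\begin{pmatrix}J+L&-L\\-L&L+P\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}J+P&-P\\-P&P+L\end{pmatrix}.
\]
The change of variables is unimodular, so the determinants agree. Taking Schur
complements gives
\[
|L+P|\,|J+L:P|=|J+P|\,|L+J:P|\ge|J+P|\,|L| .
\]

(iii) Let $A=\Sigma_a^{-1/2}\Sigma_b\Sigma_a^{-1/2}$ and
$B=\Sigma_a^{-1/2}\Sigma_c\Sigma_a^{-1/2}$. Then
\begin{align*}
k-\Tr(I+A+B)^{-1}&=\Tr\big[(A+B)(I+A+B)^{-1}\big]\\
&\le\Tr\big[A(I+A)^{-1}\big]+\Tr\big[B(I+B)^{-1}\big]\\
&=2k-\Tr(I+A)^{-1}-\Tr(I+B)^{-1}.
\end{align*}
Rearranging gives
$\Tr(\Sigma_a\wh L_a)=\Tr(I+A)^{-1}+\Tr(I+B)^{-1}-\Tr(I+A+B)^{-1}\le k$.

(iv) Let $\mb L$ be the block diagonal matrix with blocks $L_1,L_2,L_3$, and
let $\mb I=[\,I\ I\ I\,]^T$. Put
\[
\Omega=\mb L-\mb L\,\mb I\,(\mb I^T\mb L\,\mb I)^{-1}\mb I^T\mb L .
\]
The matrix $\mb L^{-1/2}\Omega\mb L^{-1/2}$ is an orthogonal projection of rank
$2k$. So $\Omega=H^TH$ for some $2k\times3k$ matrix $H=[\,H_1\ H_2\ H_3\,]$.
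From $\Omega\mb I=0$ we get $H_1+H_2+H_3=0$. The $a$th diagonal block of
$\Omega$ is $L_a-L_a(L_1+L_2+L_3)^{-1}L_a=\wt L_a$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:binning}}
\label{app:binning}

We have $\rho_a(P)\le r$ for every $P\succeq0$. Since $v_a=\pm v_b\pm v_c$, we
also have $L_a\preceq2(L_b+L_c)$. Hence $\wt L_a\succeq L_a/3$ and
$\rho_a(\wt L_a)\le\log3$. Thus $\Delta\le2r+\log3$, and Theorem~\ref{thm:gap}
gives $R_{\rm cov}\le2r+9$.

The bound of~\cite[Thms.~1 and~2]{uw_lp} has an auxiliary variable $U_S$ and a
rate $R_S\ge0$ for each nonempty $S\subseteq\{1,2,3\}$, and its value is
$R=\sum_SR_S$. The auxiliary variables are conditionally independent of the
side information given $X$. The subsets are ordered, and $U_S^-$ denotes the
variables that precede $U_S$. Decoder $l$ decodes the family
$\mc D_l=\{S:l\in S\}$, and $K_{X|U_{\mc D_l},Y_l}\preceq\Sigma_l$ is required.
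For a family $\mc A$ of subsets, put
\[
\varphi(\mc A)=h(U_{\mc A}|X)-\sum_{S\in\mc A}h(U_S|X,U_S^-).
\]
This function is nonnegative and submodular. It vanishes on the empty family
and on the full family. Adding the covering and packing constraints of
\cite{uw_lp} gives, for $\mc A\subseteq\mc D_l$,
\begin{equation}
\label{eq:lp}
\sum_{S\in\mc D_l\setminus\mc A}R_S\ \ge\
I(X;U_{\mc D_l}|U_{\mc A},Y_l)+\varphi(\mc D_l)-\varphi(\mc A).
\end{equation}
Let $\mc A_1=\emptyset$, $\mc A_2=\mc D_2\cap\mc D_1$ and
$\mc A_3=\mc D_3\cap(\mc D_1\cup\mc D_2)$. Sum \eqref{eq:lp} over the pairs
$(\mc D_l,\mc A_l)$. By submodularity the $\varphi$-terms have a nonnegative
total, so
\begin{equation}
\label{eq:chain}
R\ge\sum_{l=1}^3I(X;U_{\mc D_l}|U_{\mc A_l},Y_l).
\end{equation}

Suppose that the auxiliary variables are jointly Gaussian with the source and
that $R\le3r$. We claim that the precision of each $U_{\mc A_l}$ is bounded
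independently of $\lambda$. Taking $\mc A=\emptyset$ in \eqref{eq:lp} gives
$I(X;U_{\mc D_l}|Y_l)\le3r$ and $\varphi(\mc D_l)\le3r$. Let $l\ne l'$ and let
$P$ be the precision of $U_{\mc D_l\cap\mc D_{l'}}$. Then
\[
\Tr(J_l^{-1}P)\le|I+J_l^{-1}P|\le4^{3r},
\]
and the same holds for $l'$. Each $J_l^{-1}$ dominates the projection onto
$v_l^\perp$, so $J_l^{-1}+J_{l'}^{-1}$ dominates a fixed positive multiple of
$I$. Hence $P$ is bounded. Also $\varphi(\mc D_l\cap\mc D_{l'})\le6r$ by
submodularity. The family $\mc A_3$ is the union of two such intersections, and
submodularity of entropy gives
\[
I(X;U_{\mc A\cup\mc B})\le I(X;U_{\mc A})+I(X;U_{\mc B})
+\varphi(\mc A)+\varphi(\mc B).
\]
This proves the claim.

It follows that the variance of $v_l^TX$ given $(U_{\mc A_l},Y_l)$ is
$(1+o(1))/\lambda$ as $\lambda\to\infty$. Its variance given
$(U_{\mc D_l},Y_l)$ is at most $v_l^T\Sigma_lv_l\le4^{-r}/\lambda$. Each term
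of \eqref{eq:chain} is therefore at least $r-o(1)$, and $R\ge3r-o(1)$.
\hfill$\square$

\end{document}
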